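# The Price of Market Share: Safe Selling versus Revenue Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online posted pricing for an arbitrary sequence of buyer values in $[1,h]$, where the benchmark is the best fixed price that sells to at least a $\delta$-fraction of the buyers. Bubeck, Devanur, Huang and Niazadeh showed that $O(\log h/(\epsilon^4\delta))$ rounds suffice to earn a $(1-\epsilon)$-fraction of this benchmark. They conjectured that the correct dependence is $\epsilon^{-3}$, and left open whether the seller can secure market share $\delta$ herself. We settle both problems. First, $O\big(1/(\epsilon^3\delta)+(\log\log h)^3/(\epsilon^2\delta)\big)$ rounds suffice, and the first term is necessary. Second, a seller who holds share $\delta$ at all times can asymptotically earn a $(1-\delta/4)$-fraction of the benchmark, and no more.

## 1 Introduction

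Posting a price is the simplest way to sell. In each of $T$ rounds, Alice offers one item to a new buyer with an unknown value $v_t\in[1,h]$. The buyer accepts if the price is at most $v_t$, and this one bit is all that Alice learns. The values are arbitrary and $h$ may be huge.

Alice cares about her revenue and also about her *market share*, the fraction of buyers she serves. Bubeck et al. (2019) therefore compare her with the *$\delta$-guarded benchmark*, the revenue of the best fixed price whose market share is at least $\delta$. She has two obvious options.

**1) Safe Selling:** Alice posts the price $1$, which every buyer accepts.

> *Alice serves the whole market, but may earn only a $1/h$-fraction of the benchmark.*

**2) Revenue Maximization:** Alice runs the multi-scale bandit algorithm of Bubeck et al. (2019, Theorem 17). After $O(\log h/(\epsilon^4\delta))$ rounds, she earns a $(1-\epsilon)$-fraction of the benchmark in expectation.

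> *Alice eventually earns almost as much as the benchmark, but has no guarantee on her own share.*

She could also mix the two and post $1$ with probability $\delta$, which costs her a $\delta$-fraction of her revenue. Bubeck et al. (2019, Section 1.3) expected that no sacrifice is needed, and named bounds on the seller's own share as an important direction.

**Question 1.** *Can Alice hold market share $\delta$ and still match the $\delta$-guarded benchmark? If not, how much must she give up?*

Even without a share requirement, the number of rounds she needs is unknown. The lower bound recorded by Bubeck et al. is $\Omega(\max\{\epsilon^{-2}\delta^{-1},\epsilon^{-3}\})$, and in their Section 4.4 they conjecture that $\epsilon^{-3}$ is the correct dependence.

**Question 2.** *Do about $1/(\epsilon^3\delta)$ rounds suffice to earn a $(1-\epsilon)$-fraction of the benchmark?*

We answer both questions with an idea that Müller et al. (2025) developed for safely exploiting opponents in zero-sum games. Their learner starts from a safe strategy and doubles its exposure only when earlier phases have earned enough to cover the risk. Every action keeps a minimum probability, so the importance-weighted estimates are bounded and the accounting can be done on each sample path. We apply this principle to every price separately.

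**Contributions.**

- We give an algorithm that needs $O\big(1/(\epsilon^3\delta)+(\log\log h)^3/(\epsilon^2\delta)\big)$ rounds and knows none of $\delta$, $h$ and $T$ (Section 3.2). This proves the conjecture and replaces the factor $\log h$ by an additive, doubly logarithmic term.
- We show that $\Omega(1/(\epsilon^3\delta))$ rounds are necessary, so the leading term is tight up to a constant (Section 3.3).
- For any target share $\sigma\le\delta$, we give an algorithm that surely serves at least $\sigma t$ of the first $t$ buyers, for every $t$. It asymptotically earns the fraction
$$r^\star(\sigma,\delta):=1-\frac{(1-\delta)\,\sigma^2}{4\delta\,(1-\sigma)}$$
of the benchmark (Section 4.2). In particular, $r^\star(\delta,\delta)=1-\delta/4$.
- We prove that $r^\star$ is optimal. Even if Alice knows $T$ and needs share $\delta$ only at the end, she must lose $\delta/4-O(\delta^{3/2})$ (Section 4.3).

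### 1.1 Related Work

Adversarial posted pricing was studied by Kleinberg and Leighton (2003) and Blum et al. (2004), with bounds that scale linearly in the largest value. The guarded benchmark comes from work on sample complexity (Huang et al., 2015). For i.i.d. values in $[0,1]$ and additive error $\epsilon$, Paes Leme et al. (2023) show that $\tilde\Theta(\epsilon^{-3})$ pricing queries are needed. The closest work is Bubeck et al. (2019), whose rate is, to our knowledge, the best published one for our problem.

Financing risk from past gains is the Phased Aggression scheme of Even-Dar et al. (2008). Müller et al. (2025) made it work under bandit feedback when the safe strategy has full support, and Hu et al. (2026) extended this to delayed feedback. Without full support, constant regret to the safe strategy rules out sublinear regret to the other actions (Lattimore, 2015). Our safe price reveals nothing, so we pay for exploration with an $O(\epsilon)$-fraction of the rounds.

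Mannor et al. (2009) showed that adversarial long-term constraints generally permit only a convexified benchmark. Our answer to Question 1 is a case of this phenomenon, and our last lower bound follows their use of two continuations of one prefix. We determine the loss in closed form and attain it with one-bit feedback and no constraint violation.

We also borrow several tools. Our account update is a variant of INF (Audibert and Bubeck, 2009) with the price-dependent projection of Bubeck et al. (2019). The discount probabilities are virtual queues (Neely, 2010). The search for the right order of magnitude resembles the blind search of Dietzfelbinger et al. (2010).

## 2 Preliminaries

**Notation.** Let $y_t(p):=\mathbb 1\{v_t\ge p\}$ and $N(p):=\sum_{t=1}^T y_t(p)$. We write $a_+:=\max\{a,0\}$ and $\lambda(p):=\log_2\log_2(4p)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

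**Online Posted Pricing.** The values are fixed before play, and expectations are over Alice's randomness.

> **Protocol 1: Online Posted Pricing**
>
> For round $t=1,\dots,T$:
> 1. Alice posts a price $P_t$.
> 2. She observes $y_t(P_t)$ and earns $P_t\,y_t(P_t)$.

Let $\mathrm{Rev}_t$ be her revenue and $S_t$ her number of sales after $t$ rounds. The benchmark is
$$\mathrm{OPT}_\delta:=\max\{pN(p):N(p)\ge\delta T\}.$$
An algorithm has *convergence rate* $T_0$ if $\mathbb E[\mathrm{Rev}_T]\ge(1-\epsilon)\mathrm{OPT}_\delta$ for all $T\ge T_0$ and all value sequences.

**Definition 2.1.** A ratio $r$ is *attainable with running share $\sigma$* if for every $h$ there are algorithms, one for each $T$, such that uniformly over value sequences
$$\mathbb E[\mathrm{Rev}_T]\ge(r-o(1))\,\mathrm{OPT}_\delta\quad\text{and}\quad \mathbb E[S_t]\ge\sigma t-o(T)\ \text{ for all }t\le T.$$
It is *attainable with final share $\sigma$* if the second condition is required only for $t=T$.

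**One Guarantee Answers Both Questions.** Suppose that for every price $p\in[1,h]$,
$$\mathbb E[\mathrm{Rev}_T]\ge(1-\epsilon)\,p\,\big(N(p)-\kappa\,(T-N(p))\big)-p\,\mathcal E. \tag{1}$$
Here the fixed price is charged a fee of $\kappa p$ for each rejection. The price attaining $\mathrm{OPT}_\delta$ satisfies $T-N(p)\le N(p)(1-\delta)/\delta$ and $p\le\mathrm{OPT}_\delta/(\delta T)$. Hence
$$\frac{\mathbb E[\mathrm{Rev}_T]}{\mathrm{OPT}_\delta}\ge1-\epsilon-\kappa\,\frac{1-\delta}{\delta}-\frac{\mathcal E}{\delta T}. \tag{2}$$
Question 2 thus asks for a small $\mathcal E$ when $\kappa=0$. Question 1 asks for the smallest $\kappa$ compatible with a given share.

## 3 Revenue Alone

### 3.1 From Prices to Menus

Fix $\gamma=2^{-g}$ for a positive integer $g$. *Phase $k$* consists of the rounds $t$ with $2^k\le1+\mathrm{Rev}_{t-1}<2^{k+1}$. Some phases may be skipped.

In phase $k$, Alice uses a finite menu $\mathcal M_k$. For each $\ell\in\{0,\dots,k\}$, put
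$$j:=\ell-k+3g,\qquad K_j:=2^{\lceil g-3j_+/4\rceil_+},\qquad \omega_j:=\frac1{3(|j|+1)^2}.$$
The menu contains the prices $c=2^\ell(1+i/K_j)$ for $0\le i<K_j$, each with mass $\mu_c:=\omega_j/K_j$. Note that $\sum_c\mu_c\le\sum_{j\in\mathbb Z}\omega_j\le1$. The grid has relative spacing about $\gamma$ up to the price $\gamma^32^k$ and becomes coarser above it.

Each menu price has an *account* $z_c$, measured in sales. Its floor, weight and initial balance are
$$z_0:=\gamma^{-1/2},\qquad w_c:=\gamma^2\mu_c,\qquad z_c^{\rm init}:=z_0+\frac{\gamma2^k\mu_c}{c}.$$
The money placed in the accounts is $\sum_cc\,(z_c^{\rm init}-z_0)\le\gamma2^k$. So Alice's exposure doubles only when her earnings have doubled.

### 3.2 Upper Bound

**Theorem 3.1.** *Let $\epsilon\in(0,1)$. For a suitable $\gamma=\Theta(\epsilon)$, Algorithm 1 guarantees for every value sequence, every $T$ and every $p\ge1$ that*
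$$\mathbb E[\mathrm{Rev}_T]\ge(1-\epsilon)\,pN(p)-p\cdot O\!\left(\frac1{\epsilon^2}+\frac{\lambda(p)^3}{\epsilon}\right).$$

Applying (2) with $\epsilon/2$ gives the convergence rate
$$O\!\left(\frac1{\epsilon^3\delta}+\frac{\lambda(h)^3}{\epsilon^2\delta}\right),$$
simultaneously for all $\delta$.

> **Algorithm 1: Self-Financed Pricing**
>
> In each round:
> 1. If this is the first round of a phase $k$, load $\mathcal M_k$ and set $z_c\gets z_c^{\rm init}$.
> 2. **Rent.** Update all accounts by $z_c\gets\max\{z_0,(1/z_c+w_cb/c)^{-1}\}$. Here $b\ge0$ is the least value for which the resulting *stakes* $x_c:=w_c(z_c^2-z_0^2)$ sum to at most $1-3\gamma$.
> 3. **Post.** Choose exactly one of the following.
>    - Select the menu price $c$ with probability $\pi_c:=w_cz_c(z_c+1)$.
>    - With probability $\gamma$, *scout*: draw an integer $m\ge0$ with probability $\frac1{(m+1)(m+2)}$ and post $2^{k+2^m}$.
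>    - Otherwise, post the safe price $1$.
> 4. **Credit.** If the menu price $c$ was selected and sold, set $z_c\gets z_c+1$.

**Our Algorithm.** A price pays for its stake out of its own account, at a common rent $b$. The rent is positive only when the prices together demand too much probability. An expensive price that does not sell can thus waste little more than its endowment.

The part $\pi_c-x_c$ is rent-free exploration. It keeps $\pi_c$ above $\gamma\mu_c$ and grows with the account, yet sums to at most $2\gamma$. Scouting finds values far above the menu.

**Revenue Analysis.** We sketch the argument here and give the full proof in Appendix A. Let $I_k$ be the set of rounds of phase $k$ and $B_k:=\sum_{t\in I_k}b_t$. Define the importance-weighted estimate
$$\hat y_{t,c}:=\frac{\mathbb 1\{\text{menu price $c$ is selected and sells in round $t$}\}}{\pi_{t,c}}.$$
The following two lemmas hold on every sample path.

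**Lemma 3.1 (Rent dominates every price).** *For all $c\in\mathcal M_k$,*
$$c\sum_{t\in I_k}\hat y_{t,c}\le B_k+\frac{c}{w_cz_c^{\rm init}}.$$

Indeed, a sale raises the negative potential $-1/(w_cz_c)$ by exactly $1/\pi_c$, while rent lowers it by at most $b/c$. No variance term appears, and the error depends on no price other than $c$.

**Lemma 3.2 (Revenue pays the rent).** *The quantity $(1-3\gamma)B_k$ is at most $\gamma2^k$ plus Alice's revenue in phase $k$.*

This holds because accounts never fall below their floor.

Now fix a price $p$. In expectation, scouting brings $p$ within the range of the menu after $O(\lambda(p)^3/\gamma)$ buyers who would have accepted it. Once it is in range, the two lemmas apply to $p$ rounded down to the menu. In phases where $p$ lies in the coarse part of the menu, the errors form a convergent series with sum $O(p/\gamma^2)$. In each later phase the error is $O(\gamma2^k)$, and these errors sum to $O(\gamma)(1+\mathrm{Rev}_T)$.

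### 3.3 Lower Bound

**Theorem 3.2.** *Let $\epsilon\le1/400$, $\delta\le1/8$ and $h\ge1/(2\delta)$. There is a horizon $T=\Omega(1/(\epsilon^3\delta))$ at which every algorithm has $\mathbb E[\mathrm{Rev}_T]<(1-\epsilon)\mathrm{OPT}_\delta$ on some value sequence.*

The proof, in Appendix B.1, thins out the construction of Kleinberg and Leighton (2003). One of about $1/\epsilon$ prices is slightly better than the others, and testing each takes about $1/(\epsilon^2\delta)$ rounds. Under the hypotheses of Theorem 3.2, the optimal convergence rate is therefore $\Theta(1/(\epsilon^3\delta))$ whenever $\lambda(h)\le\epsilon^{-1/3}$.

**Remark 3.1.** Some doubly logarithmic dependence on $h$ is necessary. Let all values equal $2^\ell$, with $\ell$ uniform in $\{0,\dots,\lfloor\log_2h\rfloor\}$. A deterministic seller has fewer than $2^T$ decision nodes, and each contributes at most $2$ to $\sum_\ell\mathrm{Rev}_T/2^\ell$. Her average ratio is thus at most $2^{T+1}/\log_2h$. The same bound follows for randomized sellers by averaging.

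## 4 Revenue and Market Share

### 4.1 From Market Share to a Fee

Fix a target share $\sigma\in[0,1)$ and set
$$\kappa:=\frac{\sigma^2}{4(1-\sigma)}.$$
Suppose Alice intends to post $c$, but with probability $\theta$ discounts it to $1$. Write $y=y_t(c)$. She then sells with probability $\theta+(1-\theta)y$ and forgoes $\theta y$ full-price sales. Since $\theta(\sigma-\theta)\le\sigma^2/4$,
$$
\begin{aligned}
\theta\big(\theta+(1-\theta)y-\sigma\big)&=(1-\sigma)\theta y-\theta(\sigma-\theta)(1-y)\\
&\ge(1-\sigma)\big(\theta y-\kappa(1-y)\big).
\end{aligned}\tag{3}
$$
If $\theta$ is adjusted by gradient steps on the shortfall in sales, the left side sums to at most a small error. The forgone sales then amount to at most $\kappa$ per rejection, which is the fee in (1). We make each price pay this fee from its own account.

### 4.2 Upper Bound

**Theorem 4.1.** *Let $\epsilon\in(0,1)$ and $\sigma\in[0,1)$. For a suitable $\gamma=\Theta(\epsilon(1-\sigma)^4)$, Algorithm 2 satisfies $S_t\ge\sigma t$ for all $t$ on every sample path. Moreover, (1) holds for every value sequence, every $T$ and every $p\in[1,h]$, with*
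$$\mathcal E=\frac1{(1-\sigma)^{10}}\cdot O\!\left(\frac{1+\sigma\log(hT)}{\epsilon^2}+\frac{\lambda(p)^3}{\epsilon}+\sqrt{\sigma T}\right).$$

Let $\sigma\le\delta$. By (2) with $\epsilon=T^{-1/4}$, the ratio $r^\star(\sigma,\delta)$ is attainable with running share $\sigma$. If also $\sigma\le1/2$, Alice comes within $\epsilon$ of this ratio after the number of rounds from Section 3.2 plus $O(\log(h/\epsilon)/\epsilon^3)$. Her loss is quadratic in $\sigma$, whereas naive mixing loses $\sigma$.

> **Algorithm 2: Self-Financed Pricing with Market Share**
>
> Set $M:=(1-\sigma)^{-2}$ and $\Gamma:=3\gamma M^2$. Every price has a discount probability $\theta_c$, initially $0$ and never reset.
>
> If $S_{t-1}<\sigma t$, round $t$ is *forced*: post $1$ and do nothing else. Otherwise:
> 1. If this is the first unforced round of a phase $k$, load $\mathcal M_k$ and set $z_c\gets z_c^{\rm init}$.
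> 2. **Rent and fee.** Update $z_c\gets\max\{z_0,(1/z_c+w_c(\kappa+b/c))^{-1}\}$. Here $b\ge0$ is the least value for which the resulting stakes $x_c:=w_c(z_c^2-z_0^2)$ sum to at most $1-\Gamma$.
> 3. **Post** as in Algorithm 1, but with $\pi_c:=(1-\theta_c)x_c+e_c$, where $e_c:=(1+\kappa)w_c(Mz_c+z_0^2)$.
> 4. **Credit.** For all $c\in\mathcal M_k$, set $z_c\gets z_c+\big((1+\kappa)x_c+e_c\big)\hat y_{t,c}$.
> 5. **Discount.** For all $c\in\mathcal M_k$, set $\theta_c\gets(\theta_c+\gamma d_c)_+$, where $d_c:=x_c\big(\sigma-\theta_c-(1-\theta_c)\hat y_{t,c}\big)$.

**Our Algorithm.** A $\theta_c$-fraction of each stake is diverted to the safe price. The term $d_c$ estimates how far this stake falls short of its sales target. The credit is importance-weighted, so the expected credit of an account does not depend on its discount. For $\sigma=0$ we recover Algorithm 1.

**Revenue Analysis.** Lemmas 3.1 and 3.2 carry over with the fee included. By (3), the fees cover the cost of the discounts. The discounts keep Alice so close to her target that few rounds are forced. Appendix A contains the proof.

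### 4.3 Lower Bound

**Theorem 4.2.**

*(a) For $0<\sigma\le\delta<1$, no ratio above $r^\star(\sigma,\delta)$ is attainable with running share $\sigma$.*

*(b) For $0<\delta\le1/16$, no ratio above $1-\frac\delta4(1-3\sqrt\delta)$ is attainable with final share $\delta$.*

For (a), high values are initially too rare for Alice to meet her target without discounts. A late run of high values then makes the high price admissible for the benchmark. For (b), a second possible ending makes it expensive for her to postpone the discounts. The proofs are in Appendix B.2.

## 5 Conclusion

Making each price finance its own risk yields the conjectured $\epsilon^{-3}$ convergence rate for posted pricing, and the exact cost of holding a market share at all times. Two finer gaps remain. One is the power of $\log\log h$ in the convergence rate. The other is the optimal ratio under a final share requirement, which we determine only to first order in $\delta$.

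## A Deferred Proofs for the Upper Bounds

We analyze Algorithm 2 and assume $\Gamma\le1/2$. For $\sigma=0$ we have $\kappa=0$ and $M=1$, every $\theta_c$ stays zero, and no round is forced. So the analysis covers Algorithm 1.

Fix $T$. Let $I_k$ be the set of unforced rounds $t\le T$ in phase $k$, and put $\chi_k:=\mathbb 1\{I_k\ne\emptyset\}$ and $W:=1+\mathrm{Rev}_T$. Then
$$\sum_k2^k\chi_k\le2W. \tag{4}$$

Variables indexed by $t$ take their values in Step 3 of round $t$. In forced rounds, and for prices off the menu, we set $x_{t,c}=e_{t,c}=\pi_{t,c}=\hat y_{t,c}=d_{t,c}=0$. The event $\{t\in I_k\}$ and the variables $b_t,z_{t,c},x_{t,c},\theta_{t,c},\pi_{t,c}$ are determined by the past. For $t\in I_k$ and $c\in\mathcal M_k$, the conditional mean of $\hat y_{t,c}$ is $y_t(c)$.

The total stake in Step 2 is continuous and nonincreasing in $b$, and vanishes for large $b$. Hence $b_t$ exists, and the total stake $X_t:=\sum_cx_{t,c}$ equals $1-\Gamma$ whenever $b_t>0$. We also use
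$$1+\kappa=\frac{(1-\sigma/2)^2}{1-\sigma}\le\frac1{1-\sigma}.$$

### A.1 Pathwise Accounting

**Lemma A.1 (Validity).** *In every unforced round:*

1. *$\theta_c\in[0,\sigma]$ for all $c$.*
2. *The probability left for the safe price is at least $u_t:=\sigma(1-X_t)+\sum_c\theta_cx_c$, and $0\le u_t\le\sigma$.*
3. *Each credit in Step 4 is at most $M$.*

*Proof.* The first claim follows by induction, since $\gamma d_c\le\gamma x_c(\sigma-\theta_c)\le\sigma-\theta_c$.

For the second, we have $\sum_cw_c\le\gamma^2$ and $\sum_cw_cz_c^2\le X_t+\gamma\le1$. Cauchy–Schwarz gives $\sum_cw_cz_c\le\gamma$, and therefore
$$\gamma+\sum_ce_c\le\gamma+(1+\kappa)(M+1)\gamma\le\frac{3\gamma}{(1-\sigma)^3}=(1-\sigma)\Gamma\le(1-\sigma)(1-X_t).$$
So $1-\gamma-\sum_c\pi_c\ge u_t$. The bounds on $u_t$ follow from the first claim.

Finally, a nonzero credit equals
$$\frac{(1+\kappa)x_c+e_c}{(1-\theta_c)x_c+e_c}\le\frac{1+\kappa}{1-\sigma}\le M.\qquad\blacksquare$$

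**Lemma A.2 (General form of Lemma 3.1).** *For all $c\in\mathcal M_k$,*
$$\sum_{t\in I_k}\big((1+\kappa)\hat y_{t,c}-\kappa\big)\le\frac{B_k}{c}+\frac{\chi_k}{w_cz_c^{\rm init}}.$$

*Proof.* Let $\Phi:=-1/(w_cz_c)$. Step 2 lowers $\Phi$ by at most $\kappa+b_t/c$. By the definitions of $x_c$ and $e_c$, the credit in Step 4 is
$$\Delta=(1+\kappa)w_cz_c(z_c+M)\,\hat y_{t,c}.$$
Since $\Delta\le M$, this step raises $\Phi$ by
$$\frac{\Delta}{w_cz_c(z_c+\Delta)}\ge(1+\kappa)\hat y_{t,c}.$$
Sum over $t\in I_k$, using that $\Phi$ starts at $-1/(w_cz_c^{\rm init})$ and stays negative. $\blacksquare$

**Lemma A.3 (General form of Lemma 3.2).** *For every $k$,*
$$
\begin{aligned}
(1-\Gamma)B_k+\kappa\sum_{t\in I_k}\sum_cc\,x_{t,c}
&\le\gamma2^k\chi_k+\sum_{t\in I_k}\sum_cc\big((1+\kappa)x_{t,c}+e_{t,c}\big)\hat y_{t,c}\\
&\le4M2^k\chi_k.
\end{aligned}
$$

*Proof.* Suppose Step 2 moves an account from $z$ to $z'$, and write $\tau:=\kappa+b_t/c$. We claim that $z-z'\ge\tau x_{t,c}$. If $z'=z_0$, this holds because $x_{t,c}=0$. Otherwise,
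$$z-z'=\tau w_czz'\ge\tau w_cz'^2\ge\tau x_{t,c}.$$

The sum $\sum_cc(z_c-z_0)$ starts the phase at no more than $\gamma2^k$ and is never negative. By the claim, Step 2 lowers it by at least $\kappa\sum_cc\,x_{t,c}+(1-\Gamma)b_t$. Step 4 raises it by the credits weighted by their prices. This gives the first inequality.

By Lemma A.1, the weighted credits total at most $M$ times the revenue from menu prices in the phase. That revenue is at most $3\cdot2^k$, because less than $2^k$ is earned before the last round of the phase and every menu price is below $2^{k+1}$. This gives the second inequality. $\blacksquare$

In particular, by (4),
$$B_k\le8M2^k\chi_k\qquad\text{and}\qquad\kappa\sum_{t,c}c\,x_{t,c}\le8MW. \tag{5}$$

### A.2 Discounts, Forced Rounds and Scouting

**Lemma A.4 (Fees cover discounts).** *We have $\sum_k\mathbb E[B_k]\le(1+O(\gamma M^2))\,\mathbb E[W]$.*

*Proof.* Fix a price $c$ and drop it from the notation. Since $\theta_1=0$ and $\theta_{t+1}^2\le(\theta_t+\gamma d_t)^2$,
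$$-\sum_t\theta_td_t\le\frac\gamma2\sum_td_t^2.$$
The term $d_t$ is the difference of $x_t(\sigma-\theta_t)\in[0,\sigma x_t]$ and $x_t(1-\theta_t)\hat y_t\in[0,1]$. Hence $d_t^2\le\sigma^2x_t+\pi_t\hat y_t$. Taking expectations and applying (3), we obtain
$$\mathbb E\sum_tx_t\big(\theta_ty_t-\kappa(1-y_t)\big)\le2\gamma\kappa\,\mathbb E\sum_tx_t+\frac{\gamma}{2(1-\sigma)}\,\mathbb E\sum_t\pi_ty_t. \tag{6}$$

Next, the conditional mean of $\big((1+\kappa)x_t+e_t\big)\hat y_t-\kappa x_t$ is
$$\pi_ty_t+x_t\big(\theta_ty_t-\kappa(1-y_t)\big).$$
Moreover, $\mathbb E\sum_{t,c}c\,\pi_{t,c}y_t(c)\le\mathbb E[W]$. Sum the first inequality of Lemma A.3 over $k$, and use (6) weighted by $c$ together with (4) and (5). This yields
$$(1-\Gamma)\sum_k\mathbb E[B_k]\le\Big(2\gamma+1+16\gamma M+\frac{\gamma M}2\Big)\mathbb E[W].$$
The claim follows since $\Gamma=3\gamma M^2\le1/2$. $\blacksquare$

**Lemma A.5 (Forced rounds).** *We have $S_t\ge\sigma t$ for all $t$. The number $F$ of forced rounds up to $T$ satisfies*
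$$(1-\sigma)\,\mathbb E[F]\le1+\frac{\sigma(1+\log_2(hT))}{\gamma^2}+2\sqrt{\sigma T}.$$

*Proof.* In an unforced round, $S_t\ge S_{t-1}\ge\sigma t$. In a forced round, induction gives $S_t\ge\sigma(t-1)+1\ge\sigma t$.

For an unforced round, define $\xi_t$ to be $u_t$ divided by the probability of the safe option if that option is chosen, and $0$ otherwise. By Lemma A.1, $\xi_t\in[0,1]$ has conditional mean $u_t$ and conditional variance at most $\sigma$. Let $Z_t$ be the sum of $\xi_s-u_s$ over unforced rounds $s\le t$. This is a martingale, and Doob's inequality gives $\mathbb E\max_{t\le T}|Z_t|\le2\sqrt{\sigma T}$.

Exactly one option is chosen in Step 3, so
$$y_t(P_t)\ge\xi_t+\sum_c(1-\theta_{t,c})x_{t,c}\hat y_{t,c}=\sigma+(\xi_t-u_t)-\sum_cd_{t,c}.$$
For each $c$, Step 5 and $\theta_c\le\sigma$ bound every partial sum $\sum_{s\le t}d_{s,c}$ by $\sigma/\gamma$. All menu prices have the form $2^\ell(1+i\gamma)$ with $0\le\ell\le\log_2(hT)$ and $0\le i<1/\gamma$. So there are at most $n:=(1+\log_2(hT))/\gamma$ of them.

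If $F\ge1$ and $\tau$ is the last forced round, then
$$\sigma>S_{\tau-1}-\sigma(\tau-1)\ge(1-\sigma)(F-1)+Z_{\tau-1}-\frac{n\sigma}\gamma.$$
Rearrange and take expectations. $\blacksquare$

**Lemma A.6 (Scouting).** *Let $p\ge1$ and $\ell:=\lfloor\log_2p\rfloor$. Then*
$$\mathbb E\sum_{k<\ell}\sum_{t\in I_k}y_t(p)=O(\lambda(p)^3/\gamma).$$

*Proof.* Assume $\ell\ge1$, as otherwise the sum is empty. Let $A_m$ be the set of unforced rounds with $v_t\ge p$ whose phase satisfies $2^m\le\ell-k<2^{m+1}$.

In each such round, Alice scouts at the price $2^{k+2^m}\le p$ with probability $\gamma/((m+1)(m+2))$. This price sells, after which $\ell-k<2^m$ holds forever. So this happens at most once, and $\mathbb E|A_m|\le(m+1)(m+2)/\gamma$. Sum over $0\le m\le\log_2\ell$. $\blacksquare$

### A.3 Proof of Theorems 3.1 and 4.1

Fix $p\ge1$, let $\ell:=\lfloor\log_2p\rfloor$, and put $\phi_t:=(1+\kappa)y_t(p)-\kappa$. Then $\phi_t\le y_t(p)$ and
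$$\sum_t\phi_t=N(p)-\kappa(T-N(p)).$$
Lemmas A.5 and A.6 bound the contributions of forced rounds and of phases $k<\ell$.

Now let $k\ge\ell$ and $j:=\ell-k+3g\le3g$, so that $2^\ell=2^j\gamma^32^k$. Let $c$ be the largest price in $\mathcal M_k$ with $c\le p$. Then $y_t(c)\ge y_t(p)$ and $p/c\le1+1/K_j$. Multiply Lemma A.2 by $p$, take expectations and use (5) to get
$$p\,\mathbb E\sum_{t\in I_k}\phi_t\le\mathbb E[B_k]+D_k\,\mathbb E[\chi_k],\qquad D_k:=\frac{8M2^k}{K_j}+\frac{p}{w_cz_c^{\rm init}}. \tag{7}$$
Since $c<2^{\ell+1}$, the two summands of $z_c^{\rm init}$ give
$$\frac1{w_cz_c^{\rm init}}\le\min\left\{\frac{2^{j+1}K_j^2}{\omega_j^2},\ \frac{K_j}{\gamma^{3/2}\omega_j}\right\}. \tag{8}$$

*Case 1: $j\le0$.* Here $K_j=1/\gamma$ and $p<2^{j+1}\gamma^32^k$. By (8),
$$D_k\le\gamma2^k\big(8M+4^{j+1}/\omega_j^2\big)=O(\gamma M2^k).$$
By (4), the terms $D_k\mathbb E[\chi_k]$ of these phases sum to $O(\gamma M)\,\mathbb E[W]$.

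*Case 2: $1\le j\le3g$.* Here $2^k\le p\,2^{-j}\gamma^{-3}$ and $K_j\ge2^{-3j/4}/\gamma$. So the first term of $D_k$ is at most $8Mp\gamma^{-2}2^{-j/4}$. For the second term we use (8).

- If $K_j>1$, then $K_j\le2\cdot2^{-3j/4}/\gamma$, and the term is at most $8p\gamma^{-2}2^{-j/2}/\omega_j^2$.
- If $K_j=1$, the term is at most $p\gamma^{-3/2}/\omega_j\le p\gamma^{-2}2^{-j/6}/\omega_j$, because $j\le3g$.

Thus $D_k=O(Mp\gamma^{-2}j^42^{-j/6})$. Each $j$ corresponds to one phase, so these terms sum to $O(Mp/\gamma^2)$.

Summing (7) and applying Lemmas A.4 and A.6 gives
$$p\sum_t\phi_t\le\big(1+O(\gamma M^2)\big)\mathbb E[W]+p\cdot O\!\left(\frac M{\gamma^2}+\frac{\lambda(p)^3}\gamma\right)+p\,\mathbb E[F].$$
Choose $\gamma$ to be the largest power of two below $c_0\epsilon/M^2$, for a small absolute constant $c_0>0$. Then $\Gamma\le1/2$, and the coefficient of $\mathbb E[W]$ is at most $1+\epsilon$.

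If $\sum_t\phi_t<0$, then (1) is trivial. Otherwise, divide by $1+\epsilon$, substitute $W=1+\mathrm{Rev}_T$ and apply Lemma A.5. This proves Theorem 4.1, and the case $\sigma=0$ is Theorem 3.1. $\blacksquare$

## B Deferred Proofs for the Lower Bounds

We draw the values at random before play. A guarantee that holds for every sequence also holds on average over such a draw.

### B.1 Proof of Theorem 3.2

Let $K:=\lfloor1/(11\epsilon)\rfloor\ge32$ and $T:=\lfloor K^3/(64\delta)\rfloor$. For $0\le i\le K$, set
$$p_i:=\frac{1+i/K}{4\delta}\in[2,h],\qquad s_i:=\frac1{p_i}\in[2\delta,4\delta].$$
Under $\mathbb P_0$, the values are i.i.d. on $\{1,p_0,\dots,p_K\}$ with $\mathbb P_0(v\ge p_i)=s_i$. Every price then earns at most $1$ per round in expectation.

For $1\le i\le K$, obtain $\mathbb P_i$ by moving the atom at $p_{i-1}$ to $p_i$. This changes the sale probability only on the interval $(p_{i-1},p_i]$, where it rises from $s_i$ to $s_{i-1}$. Prices in this interval earn at most $1+\Delta$, with equality at $p_i$, where
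$$\Delta:=\frac1{K+i-1}\in\Big[\frac1{2K},\frac1K\Big].$$

Let $n_i$ count the rounds in which Alice's price lies in this interval, and choose $i$ with $\mathbb E_0[n_i]\le T/K$. By the chain rule, the KL divergence between the laws of her history under $\mathbb P_0$ and $\mathbb P_i$ is at most
$$\frac TK\cdot\frac{(s_{i-1}-s_i)^2}{s_{i-1}(1-s_{i-1})}\le\frac TK\cdot2s_i\Delta^2\le\frac{8\delta T}{K^3}\le\frac18.$$
Pinsker's inequality gives $\mathbb E_i[n_i]\le T/K+T/4\le T/2$. Hence $\mathbb E_i[\mathrm{Rev}_T]\le T(1+\Delta/2)$.

Under $\mathbb P_i$, the count $N(p_i)$ is binomial with mean at least $2\delta T$. Chebyshev's inequality gives $\mathbb P_i(N(p_i)<\delta T)\le2/(\delta T)$. Since $p_i\delta\le1/2$ and $\delta T\ge K^3/128\ge8K$,
$$\mathbb E_i[\mathrm{OPT}_\delta]\ge T(1+\Delta)-p_i\delta T\cdot\frac2{\delta T}\ge T\Big(1+\frac{3\Delta}4\Big).$$
The ratio of the two expectations is at most $1-\Delta/5\le1-1/(10K)<1-\epsilon$. $\blacksquare$

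### B.2 Proof of Theorem 4.2

We may assume $r>0$.

**Part (a).** Let $s:=\sigma/(2-\sigma)<\delta$, and take $0<a<a^\star:=(1-\delta)/(1-s)$. The first $\lfloor aT\rfloor$ values are i.i.d., equal to $h$ with probability $s$ and to $1$ otherwise. All later values equal $h$.

The share of the price $h$ converges in probability to $1-a(1-s)>\delta$. Hence
$$\mathbb E[\mathrm{OPT}_\delta]\ge\big(1-a(1-s)-o(1)\big)hT.$$

In a round of the random prefix, every price has expected revenue at most
$$1+\frac{hs}{1-s}\,\mathbb P(\text{no sale}). \tag{9}$$
The share requirement allows at most $(1-\sigma)aT+o(T)$ expected rejections in the prefix. Since $s(1-\sigma)/(1-s)=\sigma/2$,
$$\mathbb E[\mathrm{Rev}_T]\le T+\big(1-a(1-\sigma/2)+o(1)\big)hT.$$
Let $T\to\infty$, then $h\to\infty$ and $a\uparrow a^\star$. As $a^\star(1-\sigma/2)=(1-\delta)(1+\kappa)$, we obtain $r\delta\le\delta-\kappa(1-\delta)$, which is the claim.

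**Part (b).** Take $\delta'$ slightly larger than $\delta$, and set
$$q:=\sqrt\delta,\qquad s:=\frac{\delta'}{2-\delta'},\qquad L:=\frac{hs}{1-s},\qquad m:=\frac{L(1-2s)}{2s}.$$
For large $h$ we have $1<m<h$. Also,
$$L(1-\delta')=\frac{h\delta'}2\qquad\text{and}\qquad L\Big(1-\frac{3\delta'}2\Big)=m\delta'.$$

The first $\lfloor(1-\delta'/2)T\rfloor$ values are i.i.d., equal to $h$, $m$ and $1$ with probabilities $s$, $s$ and $1-2s$. In these rounds, every price has expected revenue at most $1+L\,\mathbb P(\text{no sale})$. Let $\zeta T$ be Alice's expected number of sales in this prefix. It is the same under both of the following endings.

*Ending 1: all remaining values equal $h$.* The share of the price $h$ tends to $\delta'>\delta$, so
$$r\,h\delta'\le1+L\Big(1-\frac{\delta'}2-\zeta\Big)+\frac{h\delta'}2+o(1).$$

*Ending 2: the remaining values are i.i.d., equal to $m$ with probability $q$ and to $1$ otherwise.* The share of the price $m$ tends to $\delta'(1+q/2)$. The final share requirement allows at most $(\delta'/2-\delta+\zeta+o(1))T$ expected rejections in this part. Applying (9) with $(m,q)$ in place of $(h,s)$,
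$$r\,m\delta'\Big(1+\frac q2\Big)\le1+L\Big(1-\frac{\delta'}2-\zeta\Big)+\frac{mq}{1-q}\Big(\frac{\delta'}2-\delta+\zeta\Big)+o(1).$$

Divide the two inequalities by $h\delta'$ and $m\delta'$, respectively. Let $T\to\infty$, then $h\to\infty$, then $\delta'\downarrow\delta$, along subsequences on which $\zeta\in[0,1]$ converges. Writing its limit as $\delta(1-\nu)$, we get
$$1-r\ge\frac{\delta(1-2\nu)}{4(1-\delta)},\qquad(1-r)\Big(1+\frac q2\Big)\ge\frac{q(\nu-q/2)}{1-q}-\frac{q^2\nu}{1-3q^2/2}.$$

If $\nu\le3q/2$, the first inequality gives $1-r\ge\frac\delta4(1-3\sqrt\delta)$.

If $\nu>3q/2$, we use $q\le1/4$ and $1-3q^2/2\ge1-q$. The right side of the second inequality is then at least
$$q\nu-\frac{q^2}{2(1-q)}\ge\frac56\,\delta,$$
so $1-r>\delta/4$. The claim holds in both cases. $\blacksquare$
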